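# A Near-Optimal Derivative-Free Method for Symmetric Nonlinear Equations with Hölder Derivatives under a Secant Condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study systems $F(x)=0$ with a bounded symmetric Jacobian, where $F$ has Hölder smoothness of order $p\in(1,3]$. Positive definiteness is replaced by a secant condition on the Li–Fukushima approximate gradient, which admits indefinite and singular Jacobians. Given the problem constants, a derivative-free hybrid of momentum and curvature steps converges to a solution and reaches $\|F(x)\|\le\epsilon$ within
$$O\Big(\kappa\big(\Theta^{(p+1)/(2p)}+\log(\|F(x_0)\|/\epsilon)\big)\log^2(2\kappa)\Big)$$
evaluations of $F$, in any dimension. Here $\kappa$ is a condition number and $\Theta\in[1,\kappa]$ measures nonlinearity. In sufficiently high dimension, no deterministic method improves this bound on the same class by more than the factor $\log^2(2\kappa)$. The upper bound covers uniformly nonsingular Jacobians with the stated smoothness, whereas the lower bound uses singular ones.

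**Keywords:** approximate gradient; symmetric system; evaluation complexity; lower bound

**MSC:** 65H10; 90C26; 90C60

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ have a symmetric Jacobian $J$, and consider
$$F(x)=0. \tag{1}$$
Gradient equations, saddle point problems and many discretized boundary value problems have this form. With $f=\frac12\|F\|^2$, symmetry gives $\nabla f=JF$, which Li and Fukushima [2] approximated by
$$\frac{F(x+\gamma F(x))-F(x)}{\gamma}. \tag{2}$$
This quotient underlies a family of derivative-free conjugate gradient methods [1,3,4]. In particular, the main theorem of Sabi'u et al. [1] asserts $\liminf\|\nabla f(x_k)\|=0$ for a hybrid Dai–Liao and Polak–Ribière–Polyak method. It assumes a bounded level set and positive definiteness, and it gives no rate.

We assume instead that the norm of (2) is at least $m\|F(x)\|$. We also assume that $\|J\|\le M$, and that $F$ is smooth of order $p$ on a length scale $\ell$. The case $p=2$ means that $J$ is Lipschitz, and $p=3$ that $F''$ is Lipschitz. The precise conditions are in Assumption 1. Put
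$$R_0=\|F(x_0)\|,\qquad \kappa=M/m,\qquad \Theta=R_0/(m\ell).$$

Several complexity bounds are available for comparison.

- Grapiglia and Chorobura [5] gave evaluation bounds for derivative-free line searches, with a linear rate under strong monotonicity.
- Su, Zhang and Zhao [6] proved the bound $O(\kappa^2\log(R_0/\epsilon))$ for uniformly nonsingular Jacobians, with no modulus of continuity. In [7] they ask about acceleration.
- For $p=2$, the accelerated Levenberg–Marquardt bound of [8] gives $\widetilde O(\kappa\Theta)$ Jacobian–vector products to halve the residual. See [9] for related Gauss–Newton bounds.
- Accelerated nonconvex methods [10,11] can be applied to $f$, but they need a Hölder Hessian of $f$, and so in general $p>2$.

Theorem 1 gives $\widetilde O(\kappa\Theta^{(p+1)/(2p)})$ evaluations for halving the residual. As $m\to0$ with the other constants fixed, the costs compare as follows, up to logarithms.

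| Smoothness of $F$ | Earlier bound | Theorems 1 and 2 (upper and lower) |
|---|---|---|
| $1<p<2$ | $m^{-2}$ [6] | $m^{-(3p+1)/(2p)}$ |
| $p=2$ | $m^{-2}$ [6,8] | $m^{-7/4}$ |
| $p=3$ | $m^{-7/4}$ ([10] applied to $f$) | $m^{-5/3}$ |

Thus, for $p>2$, symmetry yields the rate for which the least-squares approach needs one more derivative.

These results concern a new algorithm, not the iteration of [1]. The algorithm needs Hölder smoothness and knowledge of the constants. Its advantage is for indefinite or singular problems, since Nesterov's method [12] is faster on positive definite ones.

Our merit function is related to the paired Moreau envelopes of [6]. Their penalty parameter must exceed the size of $J$, while ours only has to exceed its local variation. We minimize it by Nesterov's recurrence and the "convex until proven guilty" principle of Carmon et al. [10], adapted so that no merit values are needed. The lower bound uses the chain function and rotation argument of [13], and the insertion of long linear paths between nonlinear links, as in [14]. Sharp lower bounds for nonconvex minimization are given in [15].

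Section 2 derives the method, Section 3 proves convergence, Section 4 constructs worst-case problems, and Section 5 concludes.

## 2. A Derivative-Free Hybrid Method

Stage $i$ starts at a point $x_i$ with $\|F(x_i)\|\le R_i:=2^{-i}R_0$. With $\bar p=\min\{p,2\}$, set
$$\Theta_i=\max\{1,2^{-i(1-1/\bar p)}\Theta\},\qquad \ell_i=\frac{R_i}{m\Theta_i},\qquad G(z)=\frac{F(x_i+\ell_iz)}{R_i}. \tag{3}$$
The stage must find a point with $\|G\|\le\frac12$. Its parameters are
$$\mu=1/\Theta_i,\quad \bar M=\kappa\mu,\quad D=(10^{-5}\mu)^{1/p},\quad \delta=D^{p+1},\quad \alpha=10^4D^{p-1},\quad L=\bar M^2+2\alpha,$$
$$q=\sqrt{\alpha/L},\quad \tau=10^{-10}\mu^2/L,\quad K=\lceil q^{-1}\log(1/\tau)\rceil,\quad \zeta=\tau/(K+1).$$
Note that $D<1/40$, $\alpha D=\mu/10$ and $\tau\le\delta\le10^{-5}$. The numerical constants are not tuned.

### 2.1. The Approximate Gradient

Define
$$P(z,a)=\tfrac12\big(G(z+a)+G(z-a)\big),\qquad h(z,a)=\tfrac12\big(G(z+a)-G(z-a)\big),$$
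$$H(z)=\max_{\|a\|\le1/4}\Phi(z,a),\qquad \Phi(z,a)=\int_0^1P(z,ta)^Ta\,dt-8\|a\|^2 .$$
The merit function $H$ is never evaluated. To approximate its gradient, start from $a=0$, repeat $a\leftarrow P(z,a)/16$ exactly $\lceil\log_{32}(\bar M/\zeta)\rceil$ times, and set $\hat h(z)=h(z,a)$.

### 2.2. The First Direction

A cycle starts at $z_0=u$ with $d_{-1}=0$. For $0\le k\le K$ it computes
$$y_k=z_k+\frac{\beta_k}{L}d_{k-1},\qquad d_k=-\hat h(y_k)-2\alpha(y_k-u)+\beta_kd_{k-1},\qquad z_{k+1}=z_k+\frac{d_k}{L}, \tag{4}$$
where $\beta_k=(1-q)/(1+q)$ for $k<K$, and $\beta_K=0$.

### 2.3. The Second Direction

The *trial* $(v,y)$ looks for negative curvature along $\xi=(y-v)/\|y-v\|$. It fails at once if $y=v$ or if $\|G(v+D\xi)-G(v)\|>4D$. Otherwise it computes the Simpson sums
$$I(t)=\frac t6\,\xi^T\Big(\hat h(v)+4\hat h(v+\tfrac t2\xi)+\hat h(v+t\xi)\Big),\qquad t\in\{\pm D/2,\pm D\}.$$
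If some $I(t)\le-100\delta$, the trial succeeds with output $v+t\xi$. If not, it fails.

**Algorithm 1.**

*step 0:* Given $x_0$, $\epsilon\ge0$ and $p,m,M,\ell$, set $i=0$.

*step 1:* Stop if $\|F(x_i)\|\le\epsilon$. Otherwise form $G$ by (3) and set $u=0$.

*step 2:* If $\|G(u)\|\le\frac12$, set $x_{i+1}=x_i+\ell_iu$, increase $i$, and go to step 1. Otherwise start a cycle at $u$.

*step 3:* For $k=0,\dots,K$, run the trial $(z_k,y_k)$. If it succeeds, replace $u$ by its output and go to step 2. If it fails, compute $z_{k+1}$. If $\|z_{k+1}-u\|>D/48$ or $\|G(z_{k+1})\|\le\frac12$, replace $u$ by $z_{k+1}$ and go to step 2.

*step 4:* Run the trials $(z_{K+1},y_k)$ for $k=0,\dots,K-1$. Replace $u$ by the output of the first successful one, and go to step 2.

The points $y_k$ in step 4 can be regenerated from (4), so $O(n)$ storage suffices.

## 3. Global Convergence

Let $R_0>0$, and define the level set $\chi=\{x:\|F(x)\|\le2R_0\}$, which need not be bounded.

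**Assumption 1.** There are $p\in(1,3]$ and $m,M,\ell>0$, with $1\le\Theta\le\kappa$, such that:

1. On each closed ball of radius $\ell$ centered in $\chi$, $J$ is symmetric and $\|J\|\le M$.
2. On each such ball, if $p\le2$ then $\|J(x)-J(y)\|\le R_0\ell^{-p}\|x-y\|^{p-1}$. If $p>2$, then $\|F''\|\le R_0\ell^{-2}$ and $\|F''(x)-F''(y)\|\le R_0\ell^{-p}\|x-y\|^{p-2}$.
3. For $x\in\chi$ and $\gamma>0$ with $\gamma\|F(x)\|\le\ell$,
$$\|F(x+\gamma F(x))-F(x)\|\ge m\gamma\|F(x)\|. \tag{5}$$

The normalization $1\le\Theta\le\kappa$ can always be arranged by decreasing $\ell$ or increasing $M$. Condition (5) holds if $J\succeq mI$ on the balls. It also holds if $\|J^{-1}\|\le1/m$ on $\mathbb R^n$, because then $\|F(x)-F(y)\|\ge m\|x-y\|$ by the Hadamard–Lévy theorem [6, Lemma 2.1]. Consistent singular symmetric linear systems satisfy it too.

Fix a stage. Since $\ell_i\le2^{-i/\bar p}\ell$, the map $G$ satisfies conditions 1–3 with $(R_0,\ell,m,M)$ replaced by $(1,1,\mu,\bar M)$, where $\mu\le1\le\bar M$. In particular, on each unit ball centered in $\Omega=\{z:\|G(z)\|<2\}$,
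$$\|G'(z)-G'(z')\|\le1\qquad\text{whenever }\|z-z'\|\le1. \tag{6}$$
Write
$$S=\tfrac12\big(G'(z+a)+G'(z-a)\big),\qquad Y=\tfrac12\big(G'(z+a)-G'(z-a)\big).$$
Then $\partial_zP=\partial_ah=S$ and $\partial_aP=\partial_zh=Y$. For $\|a\|\le\frac14$ we have $\|S\|\le\bar M$ and $\|Y\|\le\frac12$.

**Lemma 1.** *On $\Omega$, the maximizer $a(z)$ defining $H$ solves $16a=P(z,a)$, and*
$$\frac{\|G(z)\|}{16.5}\le\|a(z)\|\le\frac{\|G(z)\|}{15.5},\qquad \frac{\|G(z)\|^2}{33}\le H(z)\le\frac{\|G(z)\|^2}{31}. \tag{7}$$
*Moreover, $H$ is $C^2$ and*
$$\nabla H(z)=h(z,a(z)),\qquad \nabla^2H=Y+S(16I-Y)^{-1}S\preceq\bar M^2I. \tag{8}$$
*Finally, $\|\hat h-\nabla H\|\le\zeta$ and $\|\hat h\|\le\bar M/4$.*

**Proof.** By symmetry, $G=\nabla\varphi$ on the unit ball around $z$, and
$$\Phi(z,a)=\tfrac12\big(\varphi(z+a)-\varphi(z-a)\big)-8\|a\|^2.$$
Hence $\nabla_z\Phi=h$ and $\nabla_a\Phi=P-16a$, and $\Phi$ is strongly concave in $a$.

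We have $\|P(z,a)-G(z)\|\le\|a\|/2$. So $a\mapsto P(z,a)/16$ maps the ball of radius $\frac14$ into its interior, with Lipschitz constant $\frac1{32}$. Its fixed point is the maximizer and satisfies the first part of (7). The second part follows from
$$\big|\Phi(z,a)-G(z)^Ta+8\|a\|^2\big|\le\|a\|^2/4.$$
The implicit function theorem gives $\partial_za=(16I-Y)^{-1}S$, and hence (8). The last claims follow from the contraction, since $h$ is $\bar M$-Lipschitz in $a$ and $h(z,0)=0$. ∎

The next lemma transfers (5) from forward differences to the merit function.

**Lemma 2.** *If $\frac12\le\|G(z)\|\le1.1$, then $\|\nabla H(z)\|>\mu/100$.*

**Proof.** Put $a=a(z)$ and $g=\|\nabla H(z)\|$, and suppose $g\le\mu/100$. Consider
$$\mathcal T(z',a')=\big(h(z',a')+16(z'-z),\ \ 16a'-P(z',a')-16(z'-z)\big).$$
Then $\|\mathcal T(z,a)\|=g$. In the quadratic form of the Jacobian of $\mathcal T$ the terms containing $S$ cancel, leaving
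$$\xi^T(16I+Y)\xi+b^T(16I-Y)b-16\,\xi^Tb\ \ge\ 7.5\,(\|\xi\|^2+\|b\|^2).$$
By Brouwer's theorem, $\mathcal T$ has a zero $(z',a')$ within distance $g/7\le1/700$ of $(z,a)$. At this zero,
$$\|h(z',a')\|\le16g/7,\qquad G(z'-a')=P-h=16a',$$
and (7) gives $\frac1{35}\le\|a'\|\le\frac18$.

Thus $z'-a'$ lies in the level set of $G$, and $z'+a'=(z'-a')+\frac18G(z'-a')$. Condition (5) yields $\|h(z',a')\|\ge\mu\|a'\|\ge\mu/35$. Hence $g\ge\mu/80$, a contradiction. ∎

**Lemma 3.** *Let $\|G(v)\|\le1.1$, $\|G(y)\|\le1.5$ and $\|y-v\|\le D/12$. If the trial $(v,y)$ succeeds, its output lies in $\Omega$ and has merit value at most $H(v)-93\delta$. If it fails, then*
$$H(v)\ge H(y)+\nabla H(y)^T(v-y)-\tfrac\alpha2\|v-y\|^2. \tag{9}$$

**Proof.** Assume $y\ne v$. Put $\psi(t)=H(v+t\xi)$ and $\sigma=\|G(v+D\xi)-G(v)\|/D$. By (6), the segment $[v,y]$ lies in $\Omega$. Also by (6), the numbers $\|G'\xi\|$ and $\|S\xi\|$ differ from $\sigma$ by at most $1$ at all points used below.

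CASE I: $\sigma>4$. By (8), $\psi''\ge-\frac12+\frac9{16.5}>0$ on the segment. This proves (9).

CASE II: $\sigma\le4$. For $|t|\le D$ we have $\|G(v+t\xi)\|\le1.1+5D<2$. Write $a(t)=a(v+t\xi)$ and $z_\pm(t)=v+t\xi\pm a(t)$. Then
$$\|S\xi\|\le5,\qquad a'=(16I-Y)^{-1}S\xi,\qquad \|a'\|\le\tfrac13,\qquad \|z_\pm'\|\le\tfrac43 .$$
Let $\pi(t)=\sum_j\pi_jt^j$ be the Taylor polynomial of $\psi$ at $0$, of degree $2$ if $p\le2$ and of degree $3$ otherwise. We claim that
$$|\psi''(t)-\pi''(t)|\le4|t|^{p-1}\qquad(|t|\le D). \tag{10}$$

If $p\le2$, then $S$ and $Y$ change by at most $\frac43|t|^{p-1}$. By (8), $\psi''$ changes by at most $1+\frac{10}{15}+\frac{25}{225}$ times this amount, which gives (10).

If $p>2$, then $\|S'\|,\|Y'\|\le\frac43$, so $a''=(16I-Y)^{-1}(S'\xi+Y'a')$ has norm at most $\frac18$. Differentiating (8) gives
$$\psi'''=\tfrac12\big(\varphi'''(z_+)[z_+']^3-\varphi'''(z_-)[z_-']^3\big).$$
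Therefore
$$|\psi'''(t)-\psi'''(0)|\le(\tfrac43)^4|t|^{p-2}+\tfrac38(\tfrac43)^2|t|\le4|t|^{p-2},$$
and (10) follows again.

Integrating (10) gives $|\psi'-\pi'|\le4D^p$ and $|\psi-\pi|\le2\delta$. Simpson's rule is exact for $\pi'$, and $\zeta D\le\delta$. Hence
$$|I(t)-\psi(t)+\psi(0)|\le7\delta,$$
which proves the claim about success.

Now suppose that (9) is false. Then $\psi''(t_0)<-\alpha$ for some $t_0\in[0,D/12]$, so
$$2\pi_2\le-\alpha+4D^{p-1}+|\pi_3|D/2.$$
The odd part $o$ of $\pi$ satisfies $o(D)-2o(D/2)=\frac34\pi_3D^3$. Hence one of the four trial values of $t$ has $o(t)\le-|\pi_3|D^3/4$. For this $t$,
$$\psi(t)-\psi(0)\le o(t)+\pi_2t^2+2\delta\le-\alpha D^2/8+4\delta=-1246\delta.$$
So the trial succeeds. ∎

**Lemma 4.** *Suppose a cycle starts at $u\in\Omega$ with $H(u)\le\frac1{31}$ and $\|G(u)\|>\frac12$. Then it returns a point $u^+\in\Omega$ with $\|u^+-u\|\le1$, and either $\|G(u^+)\|\le\frac12$ or $H(u^+)\le H(u)-3\delta$.*

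**Proof.** Put $\Psi(z)=H(z)+\alpha\|z-u\|^2$ and $z_{-1}=u$. We first show by induction that, as long as step 3 continues, $z_k\in\Omega$ and
$$\Psi(z_k)+\tfrac L2\|z_k-z_{k-1}\|^2\le H(u)+k\zeta\le H(u)+\delta\le\tfrac1{30}. \tag{11}$$

Suppose (11) holds and the cycle has not ended. Then $\|G(z_k)\|\le1.05$ by (7), and $\bar M\|z_k-z_{k-1}\|\le0.26$. Hence $\|G(y_k)\|\le1.31$. Also $\|y_k-u\|\le D/16$ and $\|y_k-z_k\|\le D/12$, so Lemma 3 applies to $(z_k,y_k)$.

The vector $g_k=L(y_k-z_{k+1})$ equals $\hat h(y_k)+2\alpha(y_k-u)$. It is within $\zeta$ of $\nabla\Psi(y_k)$, and
$$\bar M\|z_{k+1}-y_k\|\le\tfrac14+\tfrac{\mu}{80}\le0.27.$$
So $[y_k,z_{k+1}]\subset\Omega$, where $\nabla^2\Psi\preceq LI$.

Let $v$ satisfy $\|v-u\|\le D/48$ and (9) with $y=y_k$. Combine the quadratic upper bound for $\Psi(z_{k+1})$ at $y_k$ with (9), and replace $\nabla\Psi(y_k)$ by $g_k$. Since $\|z_{k+1}-v\|\le1$, this gives
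$$\Psi(z_{k+1})\le\Psi(v)+\tfrac{L-\alpha}2\|v-y_k\|^2-\tfrac L2\|v-z_{k+1}\|^2+\zeta. \tag{12}$$
If the trial $(z_k,y_k)$ fails, we may take $v=z_k$, which proves (11) for $k+1$.

By (11), a successful trial in step 3 or step 4 gives $H(u^+)\le H(u)-92\delta$. An exit with $\|z_{k+1}-u\|>D/48$ gives
$$H(u^+)\le H(u)+\delta-\alpha D^2/48^2\le H(u)-3\delta.$$
In every case $\|u^+-u\|\le1$.

It remains to show that some trial in step 4 succeeds. Suppose none does, and put $w=z_{K+1}$. Then (12) holds for both $v=z_k$ and $v=w$ whenever $k<K$. Define
$$e_k=z_k-(1-q)z_{k-1}-qw,\qquad \bar v=(1-q)z_k+qw.$$
Then
$$z_{k+1}-\bar v=e_{k+1},\qquad y_k-\bar v=\frac{e_k+q^2(z_k-w)}{1+q}.$$
Adding the two instances of (12) with weights $1-q$ and $q$ yields
$$\begin{aligned}\Psi(z_{k+1})-\Psi(w)+\tfrac L2\|e_{k+1}\|^2\le{}&(1-q)\big(\Psi(z_k)-\Psi(w)\big)+\tfrac{L-\alpha}2\|y_k-\bar v\|^2\\&-\tfrac\alpha2q(1-q)\|z_k-w\|^2+\zeta.\end{aligned}$$
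By convexity of the squared norm,
$$(1+q)\|y_k-\bar v\|^2\le\|e_k\|^2+q^3\|z_k-w\|^2.$$
Since $\alpha=Lq^2$, the quantity $\mathcal L_k=\Psi(z_k)-\Psi(w)+\frac L2\|e_k\|^2$ therefore satisfies $\mathcal L_{k+1}\le(1-q)\mathcal L_k+\zeta$. Moreover $\mathcal L_0\le H(u)\le1$. Consequently
$$\Psi(z_K)-\Psi(w)\le2\tau.$$

On the other hand, Lemma 2 gives $\|\nabla\Psi(z_K)\|\ge\mu/100-\alpha D/24\ge\mu/200$. As $\beta_K=0$, the last step is an inexact gradient step, and
$$\Psi(z_K)-\Psi(w)\ge\frac{(\mu/200)^2-\zeta^2}{2L}>2\tau.$$
This is a contradiction. ∎

**Theorem 1.** *Under Assumption 1, Algorithm 1 is well defined and $\|F(x_i)\|\le2^{-i}R_0$. For $\epsilon=0$, the sequence $\{x_i\}$ either terminates at a solution of (1), or converges R-linearly to one with $\nabla f(x_i)\to0$. For $0<\epsilon\le R_0/2$, the algorithm stops after at most*
$$C_p\,\kappa\Big(\Theta^{\frac{p+1}{2p}}+\log\frac{R_0}{\epsilon}\Big)\log^2(2\kappa) \tag{13}$$
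*evaluations of $F$, where $C_p$ depends only on $p$.*

**Proof.** A stage starts with $H(0)\le\frac1{31}$, and $H\ge0$. By Lemma 4, it ends after $O(D^{-p-1})$ cycles.

A cycle computes $O(K)$ vectors $\hat h$, where $K=O(\bar MD^{-(p-1)/2}\log(2\kappa))$. Each vector costs $O(\log(2\kappa))$ evaluations. Hence stage $i$ costs
$$O\big(\bar MD^{-(3p+1)/2}\log^2(2\kappa)\big)=O\big(\kappa\,\Theta_i^{(p+1)/(2p)}\log^2(2\kappa)\big).$$
There are at most $\lceil\log_2(R_0/\epsilon)\rceil$ stages, and $\Theta_i$ decreases geometrically until it reaches $1$. Summing gives (13).

Each cycle moves by at most $\ell_i$ in the original variables. So $\|x_{i+1}-x_i\|=O(2^{-i/\bar p}\ell\,\Theta^2)$, and $x_i$ converges R-linearly. The limit solves (1) by continuity, and $\|\nabla f(x_i)\|\le MR_i\to0$. ∎

## 4. Worst-Case Problems

We now show that (13) is sharp up to the factor $\log^2(2\kappa)$. A deterministic method chooses each evaluation point as a function of the earlier values of $F$. Its starting point $x_0=0$ and its output count as evaluation points.

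Call $F:\mathbb R^d\to\mathbb R^d$ a *chain* if, for $2\le r\le d$, its $r$th component vanishes whenever coordinates $r-1,\dots,d$ vanish. Run a deterministic method on $x\mapsto OF(O^Tx)$, where $O\in\mathbb R^{2d\times d}$ has orthonormal columns. This transformation preserves Assumption 1.

Following [13], choose the $j$th column of $O$ orthogonal to the earlier columns and to the first $j$ evaluation points $x^{(1)},\dots,x^{(j)}$. For a chain, the $j$th answer involves only the first $j$ columns, so this choice is consistent. It ensures that
$$\text{coordinates }j,\dots,d\text{ of }O^Tx^{(j)}\text{ vanish, for every }j\le d. \tag{14}$$

**Problem 1** (classical, see [16]). Let $\kappa\ge2$ and $\Sigma=[-M,-m]\cup[m,M]$. Among polynomials $\pi$ of degree at most $2k$ with $\pi(0)=1$, Chebyshev's theorem gives
$$\min_\pi\max_\Sigma|\pi|\ge\Big(\frac{\kappa-1}{\kappa+1}\Big)^k\ge e^{-3k/\kappa}.$$
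By the duality theorem for best uniform approximation, there is a finitely supported probability measure on $\Sigma$ under which every such $\pi$ has $L^2$ norm at least this minimum.

Let $X$ be the Jacobi matrix of this measure, whose order is at least $2k+1$. Then $F(x)=Xx-e_1$ is a chain, and it satisfies Assumption 1 with $R_0=1$ for every admissible $\ell$. If $x$ is supported on the first $2k$ coordinates, then $F(x)=-\pi(X)e_1$ for such a $\pi$, so $\|F(x)\|\ge e^{-3k/\kappa}$. By (14), reaching $\epsilon\le\frac12$ takes at least $\frac23\kappa\log(1/\epsilon)$ evaluations.

**Problem 2.** The construction uses a small absolute constant $\eta$, a large absolute constant $C_*\ge1$, a number $D>0$ that is sufficiently small in terms of $p,\eta,C_*$, and a parameter $\omega\ge1$. Put
$$\sigma=C_*D^{(p-1)/2}\le\tfrac14,\qquad N=\lfloor\omega/(4\sigma)\rfloor,\qquad T=\lfloor D^{-p-1}/8\rfloor-1.$$

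*The linear part.* For a block $(u,b_1,\dots,b_N,v)$, let $Z_0$ return $\omega/2$ times the consecutive differences of
$$\big(u/\sqrt N,\ b_1,\dots,b_N,\ v/\sqrt N\big).$$
Then $\|Z_0\|\le\omega$, and $\ker Z_0$ is spanned by $k_0=(1,N^{-1/2},\dots,N^{-1/2},1)$, which has norm $\sqrt3$. Summing the differences and applying the Cauchy–Schwarz inequality shows that a block $b$ with first entry $u$ satisfies
$$\|b-uk_0\|\le(4N/\omega)\|Z_0b\|.$$
So the nonzero singular values of $Z_0$ are at least $\sigma$.

Let $y$ consist of $T$ blocks with end entries $u_i,v_i$, followed by one more coordinate $s$. Let $Z$ apply $Z_0$ to each block, and let $\Pi$ be the orthogonal projector onto $\ker Z$.

*The nonlinear part.* Fix a smooth function $A$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has $A'>0$ on $(0,1)$. Set
$$B(u)=A\big(\tfrac{u+4}8\big),\qquad \Gamma(v,u)=A(v)B(u)-A(-v)B(-u),\qquad E(s)=\int_0^s\big(A(r)+A(-r)\big)dr.$$
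Both partial derivatives of $\Gamma$ are nonnegative and vanish at $v=0$. Also $\partial_u\Gamma$ vanishes for $|u|\ge4$, and it is bounded away from $0$ for $|v|\ge1$, $|u|\le3$.

With $v_0=D$ and $u_{T+1}=s$, define
$$Q(y)=D^{p+1}\Big[\sum_{i=1}^{T+1}\Gamma\Big(\frac{v_{i-1}}D,\frac{u_i}D\Big)-\Gamma(1,0)+E\Big(\frac sD\Big)\Big]+\eta E(s).$$
Below, $c$ and $C$ denote positive absolute constants. The summands involve disjoint pairs of coordinates, which gives the first three of the following properties.

- **(Q1)** $Q\le\frac18$ when $s=0$, and $Q\ge\frac14$ implies $s\ge1$. For $s\ge1$ we have $\partial_sQ=\eta+D^p$.
- **(Q2)** The gradient of $Q$ has norm at most $CD^p$ on each block, and at most $CD^{(p-1)/2}$ on all blocks together. Also $\|\nabla Q\|\le\frac18$.
- **(Q3)** $\|\nabla Q(y')-\nabla Q(y)\|\le CD^{p-1}\|y'-y\|+C\eta|s'-s|$. The last term can be omitted if $s,s'\ge1$.
- **(Q4)** If $|u_i-v_i|\le D$ for all $i\le T$, then $\|\Pi\nabla Q\|\ge cD^p$.

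For (Q4), take the first $i\le T+1$ with $|u_i|\le3D$. Then $|v_{i-1}|\ge D$, so $\partial_{u_i}Q\ge cD^p$. If there is no such $i$, then $\partial_sQ\ge D^p$. All partial derivatives of $Q$ are nonnegative, so pairing $\nabla Q$ with the corresponding kernel vector proves the claim.

*The system.* Let $\rho_0$ be smooth, odd, equal to the identity on $[-4/\eta,4/\eta]$ and eventually constant, with $0\le\rho_0'\le1$. Put $\rho(r)=\rho_0(r)+10A(r-1)$, and let $U'=\rho$. Define $F$ as the gradient of
$$t+U(t-Q(y))-U(-t-Q(y))+w^TZy$$
with respect to $x=(t,y,w)$. With $\rho_\pm=\rho(\pm t-Q)$ and $\lambda=\rho_--\rho_+$, its components are
$$F_t=1+\rho_++\rho_-,\qquad F_y=\lambda\nabla Q+Z^Tw,\qquad F_w=Zy.$$
We have $\|F(0)\|=1$. Since $\rho_0$ is odd and $0\le\rho_0'\le1$,
$$F_t\ge1-2\max\{Q,0\}+10A(|t|-Q-1). \tag{15}$$

**Lemma 5.** *There is an absolute constant $c_1>0$ such that Problem 2 satisfies (5) with $m=c_1D^p$ whenever $\|F(x)\|\le2$ and $\gamma\|F(x)\|\le1$.*

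**Proof.** Put $x'=x+\gamma F(x)$. Primes denote values at $x'$, and $\Delta$ denotes increments from $x$ to $x'$. Let $e=\|\Delta F\|/\gamma$. If $\|\Delta F\|\ge1$, then $e\ge\|F(x)\|$ and there is nothing to prove. So assume that both points have $\|F\|\le3$.

At such a point, both arguments $\pm t-Q$ lie in $[-4/\eta,4/\eta]$, for the following reasons.

- If $Q\le\frac12$, then (15) gives $|t|-Q<2$. Both arguments then lie in $[-3,2]$, and $|\lambda|\le15$.
- If $Q\ge\frac14$, then $F_s=\lambda(\eta+D^p)$ gives $|\lambda|\le3/\eta$. Hence $|\rho_\pm|=|F_t-1\mp\lambda|/2<4/\eta$.

Therefore $\Delta\rho_\pm=k_\pm(\pm\Delta t-\Delta Q)$ with $1\le k_\pm\le C$. Solving these two relations gives
$$\Delta\lambda=-\beta\Delta t+\theta\Delta F_t,\qquad \max\{|\Delta t|,|\Delta Q|\}\le|\Delta F_t|+|\Delta\lambda|, \tag{16}$$
where $\beta=4k_+k_-/(k_++k_-)\in[2,C]$ and $|\theta|\le1$.

Next, $\Delta F_w=\gamma ZF_y$ and $\Delta w=\gamma Zy$, so
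$$\Pi F_y=\lambda\Pi\nabla Q,\qquad \|(I-\Pi)F_y\|\le e/\sigma, \tag{17}$$
$$\Delta F_y=\Delta\lambda\,\nabla Q(y)+\lambda'\big(\nabla Q(y')-\nabla Q(y)\big)+\gamma Z^TZy. \tag{18}$$
Also $|\Delta Q|\le\frac18$ by (Q2).

CASE I: $Q(y)\le\frac38$. Then $F_t\in[\frac14,2]$ and $|\lambda|,|\lambda'|\le15$. Put $b=\beta F_t\in[\frac12,C]$. Using $\Delta t=\gamma F_t$, (16)–(18), (Q3) and $D^{p-1}\le\sigma$, we obtain
$$\|Z^TZy-b\nabla Q\|\le Ce+C(D^{p-1}+\eta)\|\Pi\nabla Q\|.$$
These constants do not depend on $\eta$ or $C_*$. Choose $\eta$ and $D$ so small that $C(D^{p-1}+\eta)\le\frac14$. Applying $\Pi$ gives $\|\Pi\nabla Q\|\le Ce$, and then $\|Z^TZy-b\nabla Q\|\le Ce$.

If $e\ge D^p$, we are done. Otherwise (Q2) bounds each block of $Z^TZy$ by $CD^p$. Each block of $y$ is then within $CD^p/\sigma^2=CD/C_*^2$ of $\ker Z_0$. For $C_*$ large, this gives $|u_i-v_i|\le D$ for all $i$. Now (Q4) yields $e\ge cD^p$, which suffices because $\|F(x)\|\le2$.

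CASE II: $Q(y)>\frac38$. From here on $\eta$ and $C_*$ are fixed, and the constants may depend on them. By (Q1), $s,s'\ge1$, so $\Delta F_s=(\eta+D^p)\Delta\lambda$. With (16), this gives
$$|\Delta\lambda|+|\Delta Q|\le C\gamma e,\qquad |F_t|\le Ce.$$
The coordinate $s$ contributes $\gamma(\eta+D^p)^2\lambda$ to $\Delta Q$. By (Q2) and (17), the blocks contribute at most
$$C\gamma D^{(p-1)/2}\big(|\lambda|D^{(p-1)/2}+e/\sigma\big)$$
in absolute value. For small $D$ it follows that $|\lambda|\le Ce$, and (17) gives $\|F_y\|\le Ce/\sigma$.

Finally, (18), (Q3) and $|\lambda'|\le3/\eta$ give $\|Z^TZy\|\le Ce$. So $\|F_w\|\le Ce/\sigma$. Altogether,
$$e\ge c\sigma\|F(x)\|\ge cD^p\|F(x)\|.\qquad∎$$

**Theorem 2.** *Let $p\in(1,3]$, $\kappa\ge2$, $1\le\Theta\le\kappa$ and $0<\epsilon\le R_0/2$. For every deterministic method there is a system satisfying Assumption 1 with these parameters, in sufficiently high dimension, on which the method needs at least*
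$$c_p\,\kappa\Big(\Theta^{\frac{p+1}{2p}}+\log\frac{R_0}\epsilon\Big)$$
*evaluations to reach $\|F\|\le\epsilon$. Here $c_p>0$ depends only on $p$.*

**Proof.** By scaling $F$ and $x$, we may take $R_0=1$ and choose $\ell$ freely. Problem 1 gives the logarithmic term. It also gives the first term when $\Theta$ is bounded by a constant depending on $p$. So assume that $\Theta$ is large, and consider Problem 2.

*Smoothness.* For $2\le r\le4$, the $r$th derivative of $Q-\eta E(s)$ has norm at most $CD^{p+1-r}$. Write $p=j+\nu$ with $j\in\{1,2\}$ and $0<\nu\le1$. The derivative of order $j+1$ is then bounded by $CD^\nu$ and has Lipschitz constant $CD^{\nu-1}$. It is therefore $\nu$-Hölder with an absolute constant.

Also, $\rho$ and its derivatives are bounded. By the chain rule, there is an absolute constant $C_1\ge1$ such that, on the whole space, $\|J\|\le\omega+C_1$ and the derivative and Hölder constants in condition 2 are at most $C_1$.

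*Parameters.* Take
$$\ell=\frac1{2C_1},\qquad m=\frac1{\Theta\ell},\qquad M=\kappa m,\qquad \omega=\frac M2,\qquad D=(m/c_1)^{1/p}.$$
Then $\omega\ge C_1$, and $D$ is small because $\Theta$ is large. With Lemma 5, all of Assumption 1 holds.

*Counting.* Put $t$ first, then the blocks in order, and $s$ last. Within each block, place each entry of $w$ between the two entries of $y$ that it couples. Then $F$ is a chain, because $\lambda=0$ when $t=0$, the partial derivatives of $\Gamma$ vanish at $v=0$, and $E'(0)=0$. Its dimension is
$$d=2+T(2N+3)\ge cMD^{-(3p+1)/2}\ge c\,\kappa\,\Theta^{(p+1)/(2p)}.$$
By (14), the first $d$ evaluation points have $s=0$. At these points, (Q1) and (15) give $\|F\|\ge\frac34>\epsilon$.

The larger of the two lower bounds is at least their average, which proves the theorem. ∎

## 5. Conclusions

For symmetric systems with smoothness of order $p\in(1,3]$ that satisfy the secant condition (5), the dimension-free deterministic evaluation complexity is
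$$\kappa\big(\Theta^{(p+1)/(2p)}+\log(R_0/\epsilon)\big),$$
up to a factor $\log^2(2\kappa)$. The method attaining it converges to a solution without positive definiteness, nonsingularity or a bounded level set.

Problem 2 has singular Jacobians, so we do not know whether the power of $\Theta$ can be lowered on the subclass of uniformly nonsingular systems. Removing the logarithmic factor, adapting to unknown constants, and proving lower bounds for randomized methods are also left open.
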